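\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\renewcommand{\cite}{\citet}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lp}{\mathcal{L}^{\pi}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}

\title[Occupation Times and a Second-Order Hopf Formula]{Optimal Control of Occupation Times and a Hopf Formula for Second-Order Equations with Convex Data}
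\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a Hopf formula for viscous Hamilton--Jacobi equations in any dimension. The terminal datum is convex, Lipschitz, and not affine on any line. The Hamiltonian is an arbitrary bounded Borel function of time and the gradient. We show that the smallest and largest viscosity solutions are the Legendre transforms of two problems of controlling the occupation time of a wealth process, and that they coincide under a pointwise cone condition on the discontinuities. For $u_t+\frac12\Delta u+H(Du)=0$, we obtain an explicit bound on the Hessians of these solutions and, in dimension one, a necessary and sufficient condition for uniqueness. As an application, we characterize the minimum expected penalty for debt, over a finite horizon and under a credit limit, for any lifetime distribution and any number of accounts.
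\end{abstract}
\maketitle

\section{Introduction}

We solve parabolic equations whose Hamiltonians need be neither convex nor continuous by means of an investment problem, in which one controls the time that wealth spends in each part of space. The basic example is
\begin{equation}\label{eq:basic}
u_t+\tfrac12\Delta u+H(Du)=0\quad\hbox{on }(0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
in which $g$ is convex, Lipschitz, and not affine on any line. Let $g^*$ be the Legendre transform of $g$, and let $B$ be a Brownian motion in $\R^d$. For every bounded continuous $H$, we show that
\begin{equation}\label{eq:hopf}
u(0,y)=\sup_W\ \E\left[W_T\cdot(y+B_T)-g^*(W_T)+\int_0^TH(W_t)\,dt\right],
\end{equation}
with the supremum taken over the bounded martingales of the Brownian filtration. The usual representation of a non-convex equation requires a game between two players; \eqref{eq:hopf} has only one. When $H$ is the indicator of a set, the last term is the {\it occupation time} of that set.

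Our starting point is the work of \cite{BY}, who minimize the expected time that an individual with an exponential lifetime spends in debt. Their Legendre transform turns the penalty ${\bf 1}_{\{w<0\}}$ into a discontinuous function of the derivative of the dual value. They solve the resulting equation by splitting it into two linear ones, and they leave general lifetimes and general penalties open. \cite{CY} and \cite{LY} treat related one-dimensional criteria. \cite{DNS} show that, under an independent random horizon, one cannot simply replace a non-concave objective by its concave envelope.

We show that the correspondence found by Bayraktar and Young requires neither linearity nor a single dimension. We then use it in the opposite direction, to prove theorems about the equation. With $g$ as above and $H$ any bounded Borel function, the results are these.
\begin{enumerate}
\item The equation has a smallest and a largest viscosity solution, and each is given by a formula like \eqref{eq:hopf} (Theorem \ref{thm:hopf}).
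\item The solution is unique if, at each point of the closed range of $\partial g$, the upper limit of $H$ is approached throughout some small cone within that range (Theorem \ref{thm:cone}). The cone may vary arbitrarily from point to point.
\item For \eqref{eq:basic}, the two extremal solutions satisfy a Hessian bound that involves $H$ only through its oscillation. If $H$ is upper semicontinuous, then an optimal martingale exists on some filtered space, and its volatility is given in feedback form (Theorem \ref{thm:reg}).
\item For \eqref{eq:basic} with $d=1$, we determine exactly which $H$ give uniqueness for all convex $g$ with prescribed limiting slopes (Theorem \ref{thm:one}).
\end{enumerate}
The first two results allow time dependence, a degenerate diffusion that depends continuously on the gradient, and the multiplicative diffusion of the Black--Scholes market.

The first-order version of \eqref{eq:hopf} is due to \cite{Hopf}; \cite{BE} show that it gives the viscosity solution. Other special cases are known. Without diffusion, an optimization over martingales describes the games of \cite{CR}. With $H=0$, the covariance $\E[W_T\cdot B_T]$ is the objective of \cite{BBHK}. For concave $H$, formula \eqref{eq:hopf} is a form of the convex duality of \cite{Bismut}. The closest formula that we know is the one \cite{Mourrat} uses for the Parisi equation, in which $H$ is convex and quadratic. \cite{LaY} obtain dual bounds in stochastic control by applying a first-order Hopf formula path by path. Also, \cite{GGIS} prove that equations such as \eqref{eq:basic} preserve convexity, and our use of the Legendre transform on test functions is close to that of \cite{ALL}. We have not found \eqref{eq:hopf} in the literature for a general $H$, even a smooth one.

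Comparison principles for second-order equations that are discontinuous in the gradient appear in \cite{GSS} and \cite{MS}, among others. Those results cover non-convex data, but they require special discontinuity sets and compatibility conditions that exclude a jump in $H$. Some restriction on the data is unavoidable once $H$ jumps: if $d=1$, $g=0$, and $H={\bf 1}_{(0,\infty)}$, then $\alpha(T-t)$ solves \eqref{eq:basic} for every $\alpha\in[0,1]$. In one dimension, $u_y$ formally solves a viscous conservation law with flux $H$; see \cite{Carrillo} for inviscid laws whose flux has jumps.

Section \ref{sec:main} sets up the control problem and proves the formula. Section \ref{sec:prop} treats uniqueness, regularity, and optimal strategies. In Section \ref{sec:ext}, we return to the individual in debt, and we extend the formula to a class of fully nonlinear equations. The Appendix contains a compactness argument.

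\section{Controlling Expected Occupation Times}\label{sec:main}

After describing the model in Section \ref{sec:model}, we show in Section \ref{sec:verf} that every supersolution lies above the value function. In Section \ref{sec:pen}, a related penalized problem shows that, for uniformly continuous $H$, every subsolution lies below it. Section \ref{sec:rel} combines the two bounds.

\subsection{Financial model}\label{sec:model}

Fix $T>0$, integers $d,m\ge1$, and $\theta\in\R^m$. For matrices, write $\ip{A}{A'}=\tr(A^\top A')$ and $|A|^2=\ip AA$. The symbol $\|\cdot\|$ denotes the supremum norm, and $C$ denotes a constant that may change from line to line. We assume the following throughout.
\begin{itemize}
\item[(A1)] $g:\R^d\to\R$ is convex, Lipschitz, and not affine on any line.
\item[(A2)] $\sigma:[0,T]\times\R^d\to\R^{d\times m}$ is bounded and uniformly continuous.
\item[(A3)] $H:[0,T]\times\R^d\to\R$ is bounded and Borel measurable.
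\end{itemize}
Let $g^*(w)=\sup_y(w\cdot y-g(y))$, and let $K$ be the closure of $\{g^*<\infty\}$. By (A1), $K$ is compact and convex, with non-empty interior. Put $R=\max_{w\in K}|w|$. Let $\Hl$ and $\Hu$ be the lower and upper semicontinuous envelopes of $H$ in $(t,w)$. We fix Lipschitz functions $H_n\uparrow\Hl$ and $H^n\downarrow\Hu$ with values in $[\inf H,\sup H]$.

A {\it strategy} from time $t$ consists of a filtered probability space $(\Omega,\{\F_s\}_{t\le s\le T},\P)$ satisfying the usual conditions, an $m$-dimensional Brownian motion $B$ of this filtration with $B_t=0$, and an $\F_T$-measurable random variable $\xi$ with values in $K$. Define $Z_s=\exp(-\theta\cdot B_s-\frac12|\theta|^2(s-t))$ and $d\Q=Z_T\,d\P$. The wealth process is the c\`adl\`ag version of $W_s=\E^{\Q}[\xi\mid\F_s]$, and we use $W$ to denote the strategy. It stays in $K$. The Kunita--Watanabe decomposition under $\Q$ gives
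\begin{equation}\label{eq:wealth}
dW_s=\pi_s(\theta\,ds+dB_s)+dN_s,\qquad N_t=0,
\end{equation}
in which $\pi$ is a predictable $d\times m$ matrix and $N$ is a $\Q$-martingale with $[N,B]=0$. Hence, $N$ is also a local martingale under $\P$.

One can regard $W$ as the present values of $d$ accounts, $\theta$ as the market price of risk, $\pi$ as the exposure to the risky assets, and $N$ as the result of fair side bets. We call the strategy {\it ordinary} if its filtration is the augmented filtration of $B$. In that case, $W_t$ is a constant and $N=0$.

For a constant matrix $\pi$, define
\[
\Lp\psi=\psi_t+\pi\theta\cdot D\psi+\tfrac12\tr(\pi^\top D^2\psi\,\pi).
\]
The function $\chi(t,w)=e^{2|\theta|^2t}|w|^2$ satisfies $\Lp\chi\ge\frac12|\pi|^2$. Thus, by It\^o's formula and localization, any process of the form \eqref{eq:wealth} with $\E\sup_s|W_s|^2<\infty$ satisfies
\begin{equation}\label{eq:energy}
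\sup_s\E|W_s|^2+\E\int_t^T|\pi_s|^2ds+\E\tr[N]_T\le C\,\E|W_T|^2,
\end{equation}
with $C$ depending only on $\theta$ and $T$. For strategies, the right-hand side is at most $CR^2$.

The payoff of a strategy is
\begin{equation}\label{eq:payoff}
J_H(t,y;W)=\E\left[y\cdot W_t+\int_t^T\big(\ip{\sigma(s,W_s)}{\pi_s}+H(s,W_s)\big)ds-g^*(W_T)\right].
\end{equation}
Let $U[H](t,y)$ be its supremum over all strategies, and let $U^o[H](t,y)$ be its supremum over ordinary ones. Because the initial wealth is free and is rewarded by $y\cdot W_t$, these functions are Legendre transforms of minimal costs. When $\theta=0$ and $\sigma=I$, we have $\E\int_t^T\tr\pi_s\,ds=\E[W_T\cdot B_T]$, and \eqref{eq:payoff} is the payoff in \eqref{eq:hopf}.

Put $\Sigma(t,y,w)=\sigma(t,w)-y\theta^\top$. The equation that we study is
\begin{equation}\label{eq:PDE}
u_t+\tfrac12\tr\big(\Sigma(t,y,Du)^\top D^2u\ \Sigma(t,y,Du)\big)+H(t,Du)=0,\qquad u(T,\cdot)=g.
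\end{equation}
We use the standard notion of viscosity solution for discontinuous equations, within the class $|u|\le C(1+|y|)$. A {\it subsolution} is an upper semicontinuous function on $(0,T]\times\R^d$ with $u(T,\cdot)\le g$ such that
\[
\varphi_t+\tfrac12\tr\big(\Sigma(t,y,D\varphi)^\top D^2\varphi\ \Sigma(t,y,D\varphi)\big)+\Hu(t,D\varphi)\ge0
\]
whenever $\varphi$ is smooth and $u-\varphi$ has a local maximum at $(t,y)$ with $t<T$. A {\it supersolution} is defined symmetrically, with lower semicontinuity, local minima, the reverse inequalities, and $\Hl$. A {\it solution} is a continuous function on $[0,T]\times\R^d$ that is both.

\begin{lemma}\label{lem:cont}
$U[H]$ is convex and $R$-Lipschitz in $y$, equals $g$ at $t=T$, and satisfies
\[
|U[H](t,y)-U[H](t',y)|\le C(1+|y|)\sqrt{|t-t'|},
\]
in which $C$ depends on $H$ only through a bound for $\|H\|$.
\end{lemma}

\begin{proof}
The payoff is affine in $y$ with slope in $K$, and $g^{**}=g$. Let $t<t'$. A strategy from $t$ restricts to one from $t'$, and by \eqref{eq:energy} its payoff changes by at most $C(1+|y|)\sqrt{t'-t}$. Conversely, a strategy from $t'$ extends to one from $t$ by adjoining an independent piece of Brownian motion and holding wealth constant on $[t,t']$.
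\end{proof}

We will use the following mollification. Let $\rho_1$ be a smooth probability density with compact support in $(0,1)$, and let $\rho_2$ be an even one supported in the unit ball of $\R^d$. Set
\[
f^\delta(t,w)=\iint f(t+\delta a,w+\delta z)\,\rho_1(a)\rho_2(z)\,da\,dz .
\]

\subsection{Verification theorem}\label{sec:verf}

For $q\in\intr K$, define
\[
H^{[q]}(t,w)=\liminf_{n\to\infty}\Hl\big(t,\,w+(q-w)/n\big)\ \ge\ \Hl(t,w).
\]
The gain from $\Hl$ to $H^{[q]}$ in the next theorem is what will give uniqueness in Section \ref{sec:prop}.

\begin{thm}\label{thm:verf}
Let $u$ be a supersolution of \eqref{eq:PDE}. Define $v(s,w)=\sup_y(w\cdot y-u(s,y))$ for $s<T$, and $v(T,\cdot)=g^*$. Let $W$ be a strategy from $t\in(0,T)$ with $\E g^*(W_T)<\infty$. Then, for each $q\in\intr K$,
\begin{equation}\label{eq:submart}
v(s,W_s)-\int_t^s\big(\ip{\sigma(r,W_r)}{\pi_r}+H^{[q]}(r,W_r)\big)dr,\qquad t\le s\le T,
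\end{equation}
is a submartingale. In particular, $u\ge U[\Hl]$.
\end{thm}

\begin{proof}
Each $v(s,\cdot)$ is convex and lower semicontinuous. Taking $y=0$ shows that $v\ge-C$.

{\it Step 1: Behavior in time.} We claim that
\begin{equation}\label{eq:mono}
v(s,w)\le v(s',w)+\|H\|(s'-s),\qquad 0<s<s'\le T.
\end{equation}
Assume $v(s',w)<\infty$. For $\eps>0$ and $\Lambda=2(\|\sigma\|^2+|\theta|^2)$, let
\[
\varphi(s,y)=w\cdot y-v(s',w)-\|H\|(s'-s)-\eps e^{\Lambda(s'-s)}(1+|y|^2)-\eps/s .
\]
The function $u-\varphi$ attains its minimum on $(0,s']\times\R^d$. Because $|\Sigma|^2\le\Lambda(1+|y|^2)$, the function $\varphi$ violates the supersolution inequality everywhere. So, the minimum is attained at $s=s'$, where $u\ge\varphi$. Letting $\eps\to0$ proves \eqref{eq:mono}.

It follows that $u\ge g-\|H\|T$. Hence, for $w$ in a compact subset of $\intr K$, the supremum that defines $v$ is attained in a fixed bounded set of $y$. Thus, $v$ is finite and upper semicontinuous on $(0,T)\times\intr K$. Together with \eqref{eq:mono} and convexity, this shows that $v(s',\cdot)\to v(s,\cdot)$ locally uniformly on $\intr K$ as $s'\downarrow s$. Therefore, $v^\delta(s,\cdot)\to v(s,\cdot)$ locally uniformly on $\intr K$ for each $s\in(0,T)$.

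{\it Step 2: Linear inequalities for $v$.} Let a smooth $\psi$ touch $v$ from above at $(t_0,w_0)\in(0,T)\times\intr K$, and let $y_0$ attain the supremum there. The affine function $w\cdot y_0-u(t_0,y_0)$ touches $\psi(t_0,\cdot)$ from below, so $D\psi(t_0,w_0)=y_0$ and $A=D^2\psi(t_0,w_0)\ge0$. By adding $\eps|w-w_0|^2$ to $\psi$ and letting $\eps\to0$ afterwards, we may assume $A>0$.

Put $w(y)=w_0+A^{-1}(y-y_0)$. Then, $\varphi(s,y)=w(y)\cdot y-\psi(s,w(y))$ touches $u$ from below at $(t_0,y_0)$, where $\varphi_t=-\psi_t$, $D\varphi=w_0$, and $D^2\varphi=A^{-1}$. Hence, with $\Sigma=\Sigma(t_0,y_0,w_0)$,
\[
\psi_t\ge\tfrac12\tr(\Sigma^\top A^{-1}\Sigma)+\Hl(t_0,w_0).
\]
For every matrix $\pi$,
\begin{equation}\label{eq:young}
\tfrac12\tr(\Sigma^\top A^{-1}\Sigma)+\tfrac12\tr(\pi^\top A\pi)\ge\ip\Sigma\pi=\ip\sigma\pi-y_0\cdot\pi\theta,
\end{equation}
with equality at $\pi=A^{-1}\Sigma$. We conclude that $\Lp v\ge\ip\sigma\pi+H_n$ in the viscosity sense, for every $\pi$ and $n$.

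The operator $\Lp$ is linear with constant coefficients, and the right-hand side is continuous. So, the inequality also holds in distributions; see \cite{Ishii}. Indeed, the local sup-convolutions of $v$ are semiconvex and satisfy it almost everywhere, up to a vanishing error. The singular parts of their Hessians are non-negative, and they decrease to $v$. By mollifying, we obtain
\begin{equation}\label{eq:lin}
\Lp v^\delta\ge\ip{\sigma^\delta}{\pi}+(H_n)^\delta\qquad\hbox{for all }\pi
\end{equation}
on any compact subset of $(0,T)\times\intr K$, provided $\delta$ is small.

{\it Step 3: It\^o's formula.} For $0<\eps<1$, the process $W^\eps=(1-\eps)W+\eps q$ stays in a compact convex subset of $\intr K$. Apply It\^o's formula to $v^\delta(r,W^\eps_r)$ on $[s,s']\subset[t,T)$. The second-order terms and jump corrections due to $N$ are non-negative, because $v^\delta$ is convex in $w$. The stochastic integrals are martingales by \eqref{eq:energy}. Use \eqref{eq:lin}, let $\delta\to0$, and then let $n\to\infty$. For every $E\in\F_s$, we get
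\begin{equation}\label{eq:eps}
\E\,{\bf 1}_E\left[v(s,W^\eps_s)+\int_s^{s'}\big((1-\eps)\ip{\sigma(r,W^\eps_r)}{\pi_r}+\Hl(r,W^\eps_r)\big)dr\right]\le\E\,{\bf 1}_E\,v(s',W^\eps_{s'}).
\end{equation}
This inequality extends to $s'=T$. Indeed, as $s'\uparrow T$, \eqref{eq:mono} bounds the upper limit of the right-hand side by $\E{\bf 1}_E\,g^*(W^\eps_{T-})$, which is at most $\E{\bf 1}_E\,g^*(W^\eps_T)$ by Jensen's inequality.

Finally, let $\eps\to0$ along the reciprocals of the integers. On the right of \eqref{eq:eps}, use $v(s',W^\eps_{s'})\le(1-\eps)v(s',W_{s'})+\eps v(s',q)$. On the left, use lower semicontinuity, Fatou's lemma, and dominated convergence. The case $s'=T$ shows that $v(s,W_s)$ is integrable, and the general case is the submartingale property. Because $H^{[q]}\ge\Hl$, it follows that
\[
J_{\Hl}(t,y;W)\le\E[y\cdot W_t-v(t,W_t)]\le u(t,y).\qedhere
\]
\end{proof}

\subsection{A related penalized problem}\label{sec:pen}

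We now replace the constraint $W_T\in K$ by a penalty. We mollify the resulting value function, as in \cite{Krylov}, and its Legendre transform is then a classical supersolution.

\begin{proposition}\label{prop:sub}
If $H$ is uniformly continuous, then every subsolution $u$ of \eqref{eq:PDE} satisfies $u\le U^o[H]$.
\end{proposition}

\begin{proof}
Write $\ell(t,w,\pi)=\ip{\sigma(t,w)}\pi+H(t,w)$. For $k\ge1$, let
\[
G(w)=\min_z\big(g^*(z)+\tfrac k2|w-z|^2\big).
\]
The function $G$ is convex, grows quadratically, and has a $k$-Lipschitz gradient. Define
\[
V(t,w)=\inf_\pi\E\left[G(W_T)-\int_t^T\ell(s,W_s,\pi_s)\,ds\right],\qquad W_s=w+\int_t^s\pi_r(\theta\,dr+dB_r),
\]
over square-integrable controls that are predictable in the Brownian filtration. In Steps 1 and 2, constants may depend on $k$.

{\it Step 1: Linear inequalities for $V$.} By \eqref{eq:energy} and the choice $\pi=0$,
\begin{equation}\label{eq:Vbd}
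-C\le V(t,w)\le G(w)+\|H\|(T-t),
\end{equation}
and every control within 1 of optimal satisfies $\E\int|\pi|^2ds\le C(1+|w|^2)$. Using the same control from nearby initial points shows that $V$ is continuous in $w$. If we index controls by elapsed time, then each has a cost that is continuous in $(t,w)$. So, $V$ is upper semicontinuous and, in particular, measurable.

Use a constant matrix $\pi$ on $[t,t+h]$. Afterwards, use $\eps$-optimal controls, chosen according to a countable Borel partition of the values of $W_{t+h}$. Such a partition exists by continuity in $w$, and the combined control is square-integrable by the bound above. It follows that
\begin{equation}\label{eq:DPP}
V(t,w)\le\E\left[V(t+h,W_{t+h})-\int_t^{t+h}\ell(s,W_s,\pi)\,ds\right].
\end{equation}
The increments of $W$ do not depend on $(t,w)$, so we may mollify \eqref{eq:DPP}. Then, divide by $h$ and let $h\to0$ to obtain
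\[
\Lp V^\delta\ge\ell(t,w,\pi)-\omega(\delta)(1+|\pi|)\quad\hbox{on }(0,T-\delta]\times\R^d,
\]
in which $\omega(\delta)\to0$ as $\delta\to0$. Because $\pi$ can be arbitrarily large, $D^2V^\delta\ge0$.

{\it Step 2: A classical supersolution.} Given $\eta>0$, take $\delta$ so small that $\omega(\delta)\le\eta/4$, and put $\psi=V^\delta+\eta(\chi+t-1/t)$. Then, $\psi$ is smooth and strongly convex in $w$, and
\begin{equation}\label{eq:strict}
\Lp\psi\ge\ell(t,w,\pi)+\eta/2\qquad\hbox{for all }\pi.
\end{equation}
Its Legendre transform $\varphi(t,y)=\max_w(w\cdot y-\psi(t,w))$ is smooth. At $w=D\varphi(t,y)$, we have $y=D\psi$, $\varphi_t=-\psi_t$, and $D^2\varphi=(D^2\psi)^{-1}$. Take $\pi=D^2\varphi\,\Sigma$ in \eqref{eq:strict}. By the case of equality in \eqref{eq:young},
\[
\varphi_t+\tfrac12\tr(\Sigma^\top D^2\varphi\,\Sigma)+H(t,D\varphi)\le-\eta/2 .
\]
By \eqref{eq:Vbd}, $\varphi\ge|y|^2/C-C+\eta/t$. Thus, $u-\varphi$ attains its maximum on $(0,T-\delta]\times\R^d$, and it can do so only at time $T-\delta$.

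At that time, $\psi\le G+C(\eta+\delta)(1+|w|^2)$. Choosing $w=z+y/k$ with $z\in\partial g(y)$ gives, for small $\eta$ and $\delta$,
\[
\varphi(T-\delta,y)\ge g(y)+\frac{|y|^2}{4k}-C(\eta+\delta).
\]
The function $u$ is upper semicontinuous, grows at most linearly, and satisfies $u(T,\cdot)\le g$. Hence, $\limsup_{\delta\to0}\max(u-\varphi)\le C\eta$.

Next, let $V^*(t,y)=\sup_w(w\cdot y-V(t,w))$. From \eqref{eq:DPP} with $\pi=0$,
\[
V(t+h,w)\ge w\cdot y-V^*(t,y)-\|H\|h .
\]
Because $\rho_2$ is even, this implies $\varphi(t,y)\le V^*(t,y)+\|H\|\delta+\eta/t$. Letting $\delta\to0$ and then $\eta\to0$ shows that $u\le V^*$ on $(0,T)\times\R^d$.

{\it Step 3: Removing the penalty.} Fix $(t,y)$, and choose $(w,\pi)$ within $1/k$ of the supremum $V^*(t,y)$. Let $\xi\in K$ attain the minimum in $G(W_T)$, and put $e_k^2=\E|W_T-\xi|^2$. By \eqref{eq:energy},
\[
-C\le V^*(t,y)\le C(1+e_k)-\tfrac k2e_k^2,
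\]
now with $C$ independent of $k$. So, $e_k\to0$. Let $W'$ be the ordinary strategy with terminal wealth $\xi$. Apply \eqref{eq:energy} to $W-W'$, and use $g^*(\xi)\le G(W_T)$ and the uniform continuity of $\sigma$ and $H$. We obtain $J_H(t,y;W')\ge V^*(t,y)-o(1)\ge u(t,y)-o(1)$ as $k\to\infty$.
\end{proof}

\subsection{Relation between the equation and the value functions}\label{sec:rel}

To pass to discontinuous $H$, we need the following result.

\begin{proposition}\label{prop:compact}
$U[H^n]\downarrow U[\Hu]$, and the supremum that defines $U[\Hu](t,y)$ is attained.
\end{proposition}

\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{thm}\label{thm:hopf}
Under {\rm(A1)--(A3)}, we have $U^o[\Hl]=U[\Hl]$. Both $U[\Hl]$ and $U[\Hu]$ are solutions of \eqref{eq:PDE}. Every supersolution is at least $U[\Hl]$, and every subsolution is at most $U[\Hu]$. In particular, if $H$ is continuous, then $U^o[H]$ is the unique solution.
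\end{thm}

\begin{proof}
First, let $H$ be uniformly continuous, and let $u$ be the supremum of all subsolutions. For $g^*(w)<\infty$, the function $w\cdot y-g^*(w)-\|H\|(T-t)$ is a subsolution. Together with Proposition \ref{prop:sub}, this gives
\[
g-\|H\|(T-t)\le u\le U^o[H]\le U[H].
\]
By Lemma \ref{lem:cont}, the outer bounds are continuous, grow at most linearly, and equal $g$ at time $T$. By Perron's method, that is, Lemmas 4.2 and 4.4 of \cite{CIL}, $u$ is a subsolution and its lower semicontinuous envelope is a supersolution. Theorem \ref{thm:verf} shows that this envelope is at least $U[H]$. Therefore, $u=U^o[H]=U[H]$, and this function is a solution.

Now, let $H$ be general. By monotone convergence, $U^o[H_n]\uparrow U^o[\Hl]$ and $U[H_n]\uparrow U[\Hl]$, so the two limits agree. By Proposition \ref{prop:compact}, $U[H^n]\downarrow U[\Hu]$. These limits are locally uniform by Lemma \ref{lem:cont}. The half-relaxed limits of both $\{H_n\}$ and $\{H^n\}$ lie between $\Hl$ and $\Hu$. Hence, by stability of viscosity solutions, $U[\Hl]$ and $U[\Hu]$ solve \eqref{eq:PDE}.

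A subsolution for $H$ is a subsolution for each $H^n$, so it is at most $\lim_nU[H^n]=U[\Hu]$. The bound for supersolutions is in Theorem \ref{thm:verf}.
\end{proof}

If $\sigma=0$, $\theta=0$, and $H=H(w)$, then Jensen's inequality shows that constant strategies suffice. We recover Hopf's formula $\sup_w\big(w\cdot y-g^*(w)+(T-t)H(w)\big)$. Because the payoff is affine in $(y,\sigma,H)$, we also have the following corollary. \cite{AC} prove a strict convexity result of this kind for the quadratic Hamiltonians of the Parisi equation.

\begin{cor}
Fix $g$ and $\theta$. On the class of $\sigma$ satisfying {\rm(A2)} and bounded continuous $H$, the solution $u(t,y)$ of \eqref{eq:PDE} is a jointly convex function of $(y,\sigma,H)$.
\end{cor}

\section{Properties of the Solutions and Optimal Strategies}\label{sec:prop}

Theorem \ref{thm:hopf} raises three questions, which we take in turn.
\begin{enumerate}
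\item When do the smallest and largest solutions agree?
\item How smooth are they, and does an optimal strategy need side bets or unbounded exposure?
\item Is there an exact criterion for uniqueness?
\end{enumerate}

\subsection{Uniqueness}

We say that $H$ satisfies the {\it cone condition} if, for almost every $t$ and every $w\in K$, there is a non-empty open set $O\subset K$ such that
\begin{equation}\label{eq:cone}
\liminf_{\eps\downarrow0}\Hl\big(t,w+\eps(q-w)\big)\ge\Hu(t,w)\qquad\hbox{for all }q\in O.
\end{equation}
The set $O$ may depend on $(t,w)$ in any manner. For example, let $H$ be the indicator of an open set $S$ or of its closure $\bar S$. Then, \eqref{eq:cone} holds if each point of $K\cap\bar S$ is the vertex of some truncated open cone contained in $K\cap S$.

Theorem \ref{thm:verf} handles one direction at a time. The next lemma lets us choose the best direction at each instant.

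\begin{lemma}\label{lem:max}
Let $a^1,a^2,\dots$ be predictable processes with $\E\int_t^T\sup_i|a^i_s|\,ds<\infty$. If $Y_s-\int_t^sa^i_r\,dr$ is a submartingale for each $i$, then $\E[Y_T-Y_t]\ge\E\int_t^T\sup_ia^i_s\,ds$.
\end{lemma}

\begin{proof}
Let $t=s_0<\dots<s_l=T$, and let $i_j\in\{1,\dots,n\}$ be $\F_{s_j}$-measurable. Adding the submartingale inequalities gives
\[
\E[Y_T-Y_t]\ge\E\sum_j\int_{s_j}^{s_{j+1}}a_s^{i_j}\,ds .
\]
The sets $(s,s']\times E$ with $E\in\F_s$ generate the predictable $\sigma$-algebra. Thus, we can make the step process $\sum_ji_j{\bf 1}_{(s_j,s_{j+1}]}$ equal the first index that attains $\max_{i\le n}a^i_s$, outside a set of arbitrarily small $ds\otimes d\P$ measure. This proves the claim for $\max_{i\le n}a^i$. Now, let $n\to\infty$.
\end{proof}

Because $W_s=W_{s-}$ for almost every $s$, we may treat Borel functions of $(s,W_s)$ as predictable when we apply the lemma.

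\begin{thm}\label{thm:cone}
Assume {\rm(A1)--(A3)} and the cone condition. Then, every subsolution of \eqref{eq:PDE} lies below every supersolution, and the unique solution is $U^o[H]=U[H]$.
\end{thm}

\begin{proof}
Let $u$ be a supersolution, and let $v$ and $W$ be as in Theorem \ref{thm:verf}. Enumerate the rational points of $\intr K$ as $q_1,q_2,\dots$. By \eqref{eq:cone}, $\sup_iH^{[q_i]}(s,w)\ge\Hu(s,w)$ for almost every $s$ and every $w\in K$. Apply Lemma \ref{lem:max} to the submartingales \eqref{eq:submart} to obtain
\[
\E[g^*(W_T)-v(t,W_t)]\ge\E\int_t^T\big(\ip{\sigma(s,W_s)}{\pi_s}+\Hu(s,W_s)\big)ds .
\]
Hence, $J_{\Hu}(t,y;W)\le\E[y\cdot W_t-v(t,W_t)]\le u(t,y)$, that is, $U[\Hu]\le u$. The conclusions follow from Theorem \ref{thm:hopf} and from $\Hl\le H\le\Hu$.
\end{proof}

\subsection{Regularity and optimal strategies}

For the rest of this section, we consider \eqref{eq:basic}. That is, $m=d$, $\theta=0$, $\sigma=I$, and $H=H(w)$ is bounded and Borel. Define
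\[
\Gamma(t)=R\sqrt{\frac d{T-t}}+2\,(\sup H-\inf H),
\]
and let $\mathcal S_t$ be the set of symmetric matrices $P$ with $0\le P\le\Gamma(t)I$.

\begin{thm}\label{thm:reg}
Consider \eqref{eq:basic} under {\rm(A1)} and {\rm(A3)}, and let $0<t<T$. Let $h$ be either $\Hl$ or $\Hu$, and put $u=U[h]$.
\begin{itemize}
\item[$(i)$] The convex function $u(t,\cdot)$ has a $\Gamma(t)$-Lipschitz gradient.
\item[$(ii)$] Every strategy from $t$ satisfies
\begin{equation}\label{eq:gap}
u(t,y)-J_h(t,y;W)\ge\frac{\E|W_t-\E W_t|^2}{2\Gamma(t)}+\E\int_{(t,T)}\frac{\dist(\pi_s,\mathcal S_s)^2\,ds+d\tr[N]_s}{2\Gamma(s)} .
\end{equation}
\item[$(iii)$] If $h=\Hu$, then an optimal strategy exists. For each optimal strategy, there is a Borel function $\zeta$ with $\zeta(s,w)\in\mathcal S_s$ such that
\[
W_s=Du(t,y)+\int_t^s\zeta(r,W_r)\,dB_r,\qquad t\le s<T.
\]
\end{itemize}
\end{thm}

\begin{proof}
It suffices to prove (i) and (ii) for a Lipschitz $h$ with values in $[\inf H,\sup H]$, because both statements pass to the limits along $H_n$ and $H^n$. By Brownian scaling, with $\tau=T-t$,
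\[
u(t,y)=\sup\E\left[y\cdot W_0+\sqrt\tau\,W_1\cdot B_1+\tau\int_0^1h(W_s)\,ds-g^*(W_1)\right],
\]
over strategies on $[0,1]$. Also, $\E[W_1\cdot B_1]\le R\sqrt d$. Thus, for $s<s'$,
\[
u(s,\cdot)-u(s',\cdot)\le R\sqrt d\,\big(\sqrt{T-s}-\sqrt{T-s'}\big)+(s'-s)\sup H .
\]
The same bound holds for $v(s',\cdot)-v(s,\cdot)$ on $\intr K$, in which $v$ is the Legendre transform of $u$. Hence, at time $s$, we have $v^\delta_t-h^\delta\le\gamma/2$ with $\gamma=\Gamma(s+\delta)$.

Put $A=D^2v^\delta$. By \eqref{eq:lin}, applied with $h$ in place of $H_n$,
\[
Q(\pi):=v^\delta_t-h^\delta+\tfrac12\tr(\pi^\top A\pi)-\tr\pi\ge0\qquad\hbox{for all }\pi.
\]
Taking $\pi=\gamma ee^\top$ for a unit vector $e$ yields $A\ge I/\gamma$. Let $\delta\to0$. Then, $v(t,\cdot)$ is $1/\Gamma(t)$-strongly convex on $\intr K$. This extends to $K$ by taking limits along segments, and $v=\infty$ outside $K$. Statement (i) follows by convex duality.

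The quadratic function $Q$ is smallest at $A^{-1}\in\mathcal S_{s+\delta}$, so
\[
Q(\pi)\ge\frac{|\pi-A^{-1}|^2}{2\gamma}\ge\frac{\dist(\pi,\mathcal S_{s+\delta})^2}{2\gamma}.
\]
Moreover, because $A\ge I/\gamma$, the terms due to $N$ that we dropped in Step 3 of the proof of Theorem \ref{thm:verf} are at least $(1-\eps)^2\,d\tr[N]/(2\gamma)$. Retain both contributions in that step, and pass to the limits by Fatou's lemma. This shows that $J_h$ plus the last term of \eqref{eq:gap} is at most $\E[y\cdot W_t-v(t,W_t)]$. Strong convexity of $v(t,\cdot)$ now gives (ii).

For (iii), existence is Proposition \ref{prop:compact}. By (ii), an optimal strategy has a constant initial wealth, $N=0$ on $[t,T)$, and $\pi_s\in\mathcal S_s$. Its payoff is an affine function of the dual variable that touches $u(t,\cdot)$ from below at $y$, so $W_t=Du(t,y)$.

Choose Borel versions of $\zeta(s,w)=\E[\pi_s\mid W_s=w]$ and $a(s,w)=\E[\pi_s^2\mid W_s=w]$. By Corollary 3.7 of \cite{BS}, an It\^o martingale with square-integrable volatility has the same one-dimensional marginals as some weak solution of the equation whose covariance is the conditional expectation of its own. Thus, there is a weak solution of $d\hat W_s=a^{1/2}(s,\hat W_s)\,d\hat B_s$ with the marginals of $W$ on $[t,T)$, and $\hat W_T$ has the law of $W_{T-}$. It is a strategy. Because $\E g^*(W_{T-})\le\E g^*(W_T)$, optimality gives
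\[
0\ge J_h(t,y;\hat W)-J_h(t,y;W)\ge\E\int_t^T\tr\big(a^{1/2}-\zeta\big)(s,W_s)\,ds .
\]
On the other hand, $a=\zeta^2+\E[(\pi_s-\zeta)^2\mid W_s=w]\ge\zeta^2$, so $a^{1/2}\ge\zeta$ by monotonicity of the matrix square root. Therefore, $a=\zeta^2$, and $\pi_s=\zeta(s,W_s)$ almost everywhere.
\end{proof}

Part (iii) applies to the occupation time of any closed set, in any dimension. It gives a weak solution of the feedback equation; we do not claim that this solution is strong or unique in law.

\subsection{The exact criterion in dimension one}

\begin{thm}\label{thm:one}
Let $d=1$, let $H=H(w)$ be bounded and Borel, and let $a<b$. Equation \eqref{eq:basic} has a unique solution for every convex $g$ with $g'(-\infty)=a$ and $g'(\infty)=b$ if and only if both of the following hold:
\begin{itemize}
\item[$(i)$] $H$ is continuous at Lebesgue-almost every point of $[a,b];$
\item[$(ii)$] $\displaystyle\Hu(w)=\limsup_{z\to w,\ a<z<b}\Hl(z)$ for every $w\in[a,b]$.
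\end{itemize}
\end{thm}

\begin{proof}
Here, $K=[a,b]$. By Theorem \ref{thm:hopf}, uniqueness means that $U^o[\Hl]=U[\Hu]$.

{\it Sufficiency.} Let $u$, $v$, and $W$ be as in Theorem \ref{thm:verf}, and put $Y_s=v(s,W_s)$. Constant strategies give $v(s',z)\ge v(s,z)+(s'-s)\Hl(z)$ for $a<z<b$ and $s<s'$. A lower semicontinuous convex function that is finite on $(a,b)$ is continuous from $[a,b]$ to $(-\infty,\infty]$. So, (ii) implies
\[
v(s',w)\ge v(s,w)+(s'-s)\Hu(w),\qquad w\in[a,b].
\]
By Jensen's inequality, $\E[Y_{s'}\mid\F_s]\ge Y_s+(s'-s)\Hu(W_s)$. Thus, for $E\in\F_s$, the function $r\mapsto\E[{\bf 1}_EY_r]+\|H\|r$ is non-decreasing on $[s,T]$. Its derivative is almost everywhere at least $\E[{\bf 1}_E\Hu(W_r)]+\|H\|$. It follows that $Y-\int\Hu(W)\,dr$ is a submartingale.

By Theorem \ref{thm:verf}, $Y-\int(\pi+\Hl(W))\,dr$ is also a submartingale. Lemma \ref{lem:max} gives
\[
\E[Y_T-Y_t]\ge\E\int_t^T\max\big(\Hu(W_s),\ \pi_s+\Hl(W_s)\big)\,ds .
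\]
By (i), the set $S=\{w\in[a,b]:\Hl(w)<\Hu(w)\}$ is null. By the occupation density formula, $\pi_s=0$ almost everywhere on $\{W_s\in S\}$. So, the maximum is at least $\pi_s+\Hu(W_s)$, whether or not $W_s\in S$. As in the proof of Theorem \ref{thm:cone}, we get $U[\Hu]\le u$.

{\it Necessity of $(ii)$.} Suppose that the upper limit at $w_0$ is $\alpha<\Hu(w_0)$. Take $g^*(w)=n|w-w_0|$ on $[a,b]$, and $g^*=\infty$ elsewhere. The constant strategy gives $U[\Hu](0,0)\ge T\Hu(w_0)$. Nearly optimal strategies for $\Hl$ satisfy $\E|W_T-w_0|\le C/n$. So, as $n\to\infty$, $W_s\to w_0$ in probability for each $s$, and $\E[W_TB_T]\to0$. Also, $\Hl(w_0)\le\alpha$ by lower semicontinuity. Hence, $\limsup_nU^o[\Hl](0,0)\le T\alpha$, and uniqueness fails for large $n$.

{\it Necessity of $(i)$.} Suppose that $S=\{w\in[a,b]:\Hu(w)-\Hl(w)\ge\eta\}$ has positive measure for some $\eta>0$. Take $g(y)=\max(ay,by)$, so that $g^*=0$ on $[a,b]$. Let $t=T-\tau$ and $t'=T-\tau/2$, and let $W^n$ be a maximizing sequence for $U^o[\Hl](t,0)$.

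Compare $W^n$ with the ordinary strategy $W^\circ$ that ends at $\xi^\circ=a+(b-a){\bf 1}_{\{B_T>0\}}$. We get
\[
\limsup_n\E\big[|W^n_T-\xi^\circ|\,|B_T|\big]=\limsup_n\E\big[(\xi^\circ-W^n_T)B_T\big]\le2\tau\|H\| .
\]
Because $B_T/\sqrt\tau$ is standard normal, $\limsup_n\E|W^n_T-\xi^\circ|\to0$ as $\tau\to0$. By Tanaka's formula and the occupation density formula,
\begin{equation}\label{eq:local}
\E\int_t^{t'}{\bf 1}_S(W^n_s)(\pi^n_s)^2\,ds=\int_S\big(\E|W^n_{t'}-z|-|W^n_t-z|\big)\,dz .
\end{equation}
The variable $W^\circ_{t'}$ is uniform on $[a,b]$. So, with $W^\circ$ in place of $W^n$, the right-hand side is a positive constant independent of $\tau$. The replacement changes it by at most $2(b-a)\E|W^n_T-\xi^\circ|$. We can, therefore, fix $\tau$ so that \eqref{eq:local} has a positive lower limit.

If the solution were unique, then $\eta\,\E\int_t^T{\bf 1}_S(W^n_s)\,ds\le J_{\Hu}(t,0;W^n)-J_{\Hl}(t,0;W^n)\to0$. Also, $\E\int_t^{t'}\dist(\pi^n_s,\mathcal S_s)^2ds\to0$ by \eqref{eq:gap}. Because $(\pi^n_s)^2\le2\Gamma(t')^2+2\dist(\pi^n_s,\mathcal S_s)^2$ on $[t,t']$, the left-hand side of \eqref{eq:local} would tend to zero, a contradiction.
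\end{proof}

For example, let $H$ equal 0 on a closed, nowhere dense subset of $[a,b]$, and let it equal 1 elsewhere. Then, uniqueness holds for all such $g$ exactly when that subset has measure zero. By contrast, if $H$ is the indicator of a single point of $[a,b]$, then uniqueness fails for some $g$.

\section{Extensions}\label{sec:ext}

\subsection{General lifetimes, general penalties, and several accounts}

Consider an individual with $d$ accounts in a complete Black--Scholes market with interest rate $r\ge0$. She consumes at the rate $c_i\ge0$ from account $i$. With an exposure $p$ that is predictable in the Brownian filtration and almost surely square-integrable, her balances follow
\[
dX_t=(rX_t-c)\,dt+p_t(\theta\,dt+dB_t),\qquad X_0=w.
\]
Put $\kappa(t)=c\int_0^te^{-rs}ds$. Then, $W_t=e^{-rt}X_t+\kappa(t)$ is her initial wealth plus her discounted trading gains. We impose the credit limit $W^i_t\ge-L$ for a given $L>0$. This limit differs from the one in \cite{BY}, who end the game when undiscounted wealth reaches $-L$.

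Her lifetime $\tau_d$ is independent of $B$ and has an arbitrary distribution. Let $f\ge0$ be bounded, Borel, and non-increasing in each coordinate, with $f(x)=f(x_1\wedge0,\dots,x_d\wedge0)$. Define
\[
M(w)=\inf_p\E\int_0^{\tau_d\wedge T}f(X_t)\,dt .
\]
This covers the time during which some account is overdrawn. Because the balances are bounded below on $[0,T]$, it also covers the area below zero.

\begin{cor}
Let $b>\max_i\kappa_i(T)$. The equation
\begin{equation}\label{eq:fin}
\begin{cases}
u_t+\frac12|\theta|^2\,y^\top D^2u\,y=\P(\tau_d>t)\,f\big(e^{rt}(Du-\kappa(t))\big),\\
u(T,y)=\sum_i\max(-Ly_i,\,by_i),
\end{cases}
\end{equation}
has a unique solution, and $M(w)=\sup_y\big(w\cdot y-u(0,y)\big)$ for $w\in(-L,b)^d$.
\end{cor}

\begin{proof}
Equation \eqref{eq:fin} is \eqref{eq:PDE} with $\sigma=0$, $K=[-L,b]^d$, $g^*=0$ on $K$, and
\[
H(t,w)=-\P(\tau_d>t)\,f\big(e^{rt}(w-\kappa(t))\big).
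\]
Let $t$ not be an atom of $\tau_d$, and let $w\in K$. Take $O$ to be the set of $q\in\intr K$ with $q_i>w_i\wedge\kappa_i(T)$ for all $i$. For $q\in O$ and $0<\eps<1$, the $i$th coordinate of $w+\eps(q-w)$ strictly exceeds either $w_i$ or $\kappa_i(T)$. Strict inequalities persist at nearby points, so the monotonicity of $f$ gives \eqref{eq:cone}. By Theorem \ref{thm:cone}, the solution is unique and equals $U^o[H]=U^o[\Hl]$.

If the individual stops trading in account $i$ once $W^i$ reaches $b$, then that account stays positive, and her penalty does not increase. So, we may restrict $W$ to $K$, in which case it is an ordinary strategy. Thus, $M=M_H$, in which $M_h(w)$ is the infimum of $-\E\int_0^Th(t,W_t)\,dt$ over ordinary strategies from $(0,w)$.

For Lipschitz $h$, the function $M_h$ is convex. Indeed, let $w=\lambda w'+(1-\lambda)w''$, and choose $E\in\F_\eps$ with $\Q(E)=\lambda$. Replicate $w'{\bf 1}_E+w''{\bf 1}_{E^c}$ at time $\eps$. Then, follow given strategies from $w'$ and $w''$, delayed by $\eps$. As $\eps\to0$, we have $\P(E)\to\lambda$, and the cost tends to the corresponding mixture of the two costs.

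Hence, $M_{\Hl}=\lim_nM_{H_n}$ is convex and finite on $K$. Both $M_H$ and $M_{\Hl}$ have Legendre transform $u(0,\cdot)$. On $\intr K$, it follows that $u(0,\cdot)^*\le M_H\le M_{\Hl}=u(0,\cdot)^*$.
\end{proof}

\subsection{Fully nonlinear equations}

For continuous coefficients, the formula is not restricted to equations that are linear in $D^2u$. Let $\{(\sigma_\alpha,H_\alpha)\}$ be a uniformly bounded family with a common modulus of continuity, and put $\Sigma_\alpha=\sigma_\alpha(t,Du)-y\theta^\top$.

\begin{proposition}
Under {\rm(A1)}, the equation
\[
u_t+\sup_\alpha\Big[\tfrac12\tr\big(\Sigma_\alpha^\top D^2u\,\Sigma_\alpha\big)+H_\alpha(t,Du)\Big]=0,\qquad u(T,\cdot)=g,
\]
has a unique solution. It is the supremum over ordinary strategies of
\[
\E\left[y\cdot W_t+\int_t^T\ell(s,W_s,\pi_s)\,ds-g^*(W_T)\right],\qquad\ell(t,w,\pi)=\sup_\alpha\big(\ip{\sigma_\alpha(t,w)}\pi+H_\alpha(t,w)\big).
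\]
\end{proposition}

\begin{proof}
The function $\ell$ is bounded at $\pi=0$ and uniformly Lipschitz in $\pi$. In $(t,w)$, it has a modulus of continuity $\omega(\cdot)(1+|\pi|)$. These are the only properties of $\ell$ that we used in Lemma \ref{lem:cont} and in the estimates of Proposition \ref{prop:sub}. In \eqref{eq:strict}, take $\pi=D^2\varphi\,\Sigma_\alpha$ for each $\alpha$. The margin $\eta/2$ is uniform in $\alpha$, so every subsolution is at most the value over ordinary strategies.

A supersolution is a supersolution for each fixed $\alpha$. Thus, \eqref{eq:lin} holds for each $(\sigma_\alpha,H_\alpha)$, which gives $\Lp v^\delta\ge\ell-\omega(2\delta)(1+|\pi|)$. Step 3 of the proof of Theorem \ref{thm:verf} then shows that the supersolution is at least the value over all strategies. The first paragraph of the proof of Theorem \ref{thm:hopf} completes the argument.
\end{proof}

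\appendix
\section{Proof of Proposition \ref{prop:compact}}

The argument is a version of the compactness method of \cite{MZ}. We take $t=0$ to simplify notation. Choose strategies $(B^n,W^n,\xi^n)$ with $J_{H^n}(0,y;W^n)\ge U[H^n](0,y)-1/n$. Because $U[H^n]\ge U[\Hu]$, it suffices to find a strategy $W$ with
\begin{equation}\label{eq:goal}
J_{\Hu}(0,y;W)\ge\lim_nU[H^n](0,y).
\end{equation}

By \eqref{eq:energy} and the orthogonality of martingale increments, every strategy satisfies
\begin{equation}\label{eq:incr}
\E\int_0^{T-h}|W_{s+h}-W_s|^2ds\le Ch .
\end{equation}
Hence, $\E\iint|W_s-W_r|^2|s-r|^{-3/2}\,dr\,ds\le C$. The Sobolev space of order $1/4$ on $[0,T]$ embeds compactly in $L^2$. So, along a subsequence, $(B^n,W^n,\xi^n)$ converges in law in $C([0,T];\R^m)\times L^2([0,T];K)\times K$ to some $(B,\tilde W,\xi)$.

Let $\{\F_s\}$ be the usual augmentation of the filtration generated by $B$ and $\int_0^\cdot\tilde W_r\,dr$, with $\xi$ adjoined at time $T$. Let $\Phi$ be a bounded continuous function of the restrictions of $B$ and $\tilde W$ to $[0,s]$. Independence between such functions and the increments of $B$ after time $s$ passes to the limit. Thus, $B$ is a Brownian motion of this filtration, and $\xi$ defines a strategy $W$.

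Because the law of $B^n$ is fixed and $K$ is bounded, uniform integrability also gives
\[
\E\left[\Phi\int_s^{s'}(Z_T\xi-Z_r\tilde W_r)\,dr\right]=0,\qquad\hbox{that is,}\qquad\E\left[\Phi\int_s^{s'}Z_r(W_r-\tilde W_r)\,dr\right]=0 .
\]
By a monotone class argument, $Z(W-\tilde W)$ is orthogonal to every bounded predictable process. It agrees almost everywhere with a predictable process, since $\tilde W$ is almost everywhere the left derivative of its integral. Therefore, $\tilde W=W$ almost everywhere.

We now pass to the limit in each term of \eqref{eq:payoff}. First, $\E W^n_0=\E[Z^n_T\xi^n]\to\E W_0$. Second, $\liminf_n\E g^*(\xi^n)\ge\E g^*(\xi)$, because $g^*$ is lower semicontinuous and bounded below. Third, for each $j$,
\[
\limsup_n\E\int_0^TH^n(s,W^n_s)\,ds\le\E\int_0^TH^j(s,W_s)\,ds,
\]
and the right-hand side decreases to $\E\int_0^T\Hu(s,W_s)\,ds$ as $j\to\infty$.

For the remaining term, let $s_i=iT/j$. Put $S_0=0$, and for $1\le i<j$, let $S_i$ be the average of $\sigma(r,W_r)$ over $[s_{i-1},s_i]$. By \eqref{eq:incr}, (A2), and \eqref{eq:energy},
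\[
\E\int_0^T\ip{\sigma(s,W_s)}{\pi_s}\,ds-\sum_{i<j}\E\int_{s_i}^{s_{i+1}}\ip{S_i}{\pi_s}\,ds\to0\qquad\hbox{as }j\to\infty,
\]
uniformly over all strategies. It\^o's isometry under $\Q$ gives
\[
\E\int_{s_i}^{s_{i+1}}\ip{S_i}{\pi_s}\,ds=\E[\xi\cdot S_iI_i],\qquad I_i=Z_T\int_{s_i}^{s_{i+1}}Z_s^{-1}(dB_s+\theta\,ds).
\]
Here, $S_i$ is a bounded continuous function of $W\in L^2$, and $I_i$ is a fixed integrable function of $B$. We can approximate $I_i$ in $L^1$ by bounded continuous functions of $B$, with an error that does not depend on $n$. So, $\E[\xi\cdot S_iI_i]$ is the limit of its counterparts for $W^n$, and the same is true of $\E\int_0^T\ip{\sigma(s,W_s)}{\pi_s}\,ds$. This proves \eqref{eq:goal}. \hfill$\square$

\end{document}
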